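# Minimax Separation Rates for the Recovery of $k$ Pairs of a Matching Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sets of $n$ feature-vectors in $\mathbb R^d$, sharing at least $K$ features, are observed in isotropic Gaussian noise. We ask how well separated the features must be for a procedure to output $k\le K$ pairs that are all correct with probability $1-\alpha\ge0.95$. Galstyan and Minasyan showed that the least sum of logarithms (LSL) succeeds, for every $k$, at a separation of order $\lambda=(d\log\frac n\alpha)^{1/4}\vee(\log\frac n\alpha)^{1/2}$. For equal noise levels, and provided that $K\le n/2$ or $d\ge\log\log n$, we prove that the minimax rate is $\lambda\wedge(d+\log\frac{kn}{\alpha K})^{1/2}$. It is attained by computing LSL at size $K$ and keeping $k$ pairs at random, but not in general by LSL at size $k$. Without outliers, and for fixed $d,k,\alpha$, the rate is $(\log n)^{-1/(2d+2)}$ if one set is noiseless, or if $d=1$ and the noise levels are equal. In these two cases the required separation tends to zero as the sets grow.

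*Key Words:* Vector Matching, Partial Recovery, Minimax Lower Bound, Separation Rate
*Mathematics Subject Classification 2010:* 62H99, 62C20

## 1 Introduction

Many uses of feature matching, such as fitting a rigid motion, require only a few correspondences, all of which must be right. The minimax theory has mostly addressed the whole matching. Collier and Dalalyan [1] found the separation rate $(d\log n)^{1/4}\vee(\log n)^{1/2}$ for that task, and it was extended to outliers in one set in [5] and in both sets in [9]. For a sub-matching of size $k$, the same separation was shown to suffice for the least sum of squares (LSS) in [9], and for LSL by Galstyan and Minasyan [4]. These guarantees do not improve as $k$ decreases.

The lower bounds we know of concern exact recovery or the proportion of mistakes. This includes the sharp results for Gaussian random features [2, 6, 11]. They do not cover a procedure that selects its own few pairs after seeing the data. Tamir [10] considered the probability that a partial alignment contains a wrong pair, and bounded it for a particular algorithm in the Gaussian database model.

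This paper determines how far the guarantee of [4] can be improved. For equal noise levels and $d\ge\log n$, it cannot: one correct pair requires the same order of separation as the whole matching. In low dimension it can. For fixed $d$, $k$ and $\alpha\le1/20$, we obtain the following orders.

| Setting | Separation |
|---|---|
| Equal noise levels, at least $\lfloor n/2\rfloor$ inliers, LSL at size $k$ | $(\log n)^{1/2}$ |
| Equal noise levels, at least $\lfloor n/2\rfloor$ inliers, minimax | $1$ |
| Equal noise levels, no outliers, $d=1$, minimax | $(\log n)^{-1/4}$ |
| One noiseless set, no outliers, minimax | $(\log n)^{-1/(2d+2)}$ |

Thus outliers, which do not affect the rate of full recovery, can affect the rate for $k$ pairs.

Our lower bounds compare a matching with its modifications along transpositions and cycles, a standard device in planted matching [6]. The vanishing rates come from searching for an isolated pair inside a large hole of the point cloud. Treating isolation as evidence of correctness is the idea behind Lowe's ratio test [7]. The order $\exp(-cR^{d+2})$ of the probability of a hole of radius $R$ is known for Gaussian perturbed lattices; see [3].

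## 2 Problem formulation and notation

We use the model of [4] with two sets of the same size $n\ge2$:
$$X_i=\theta_i+\sigma\xi_i,\qquad X_j^\#=\theta_j^\#+\sigma^\#\xi_j^\#,\qquad i,j\in[n].$$
The noise vectors are independent and $\mathcal N(0,\mathbf I_d)$, with density $\phi$. By symmetry and scaling, we take $0\le\sigma\le\sigma^\#=1$. Then $\sigma_0=(\sigma^2+\sigma^{\#2})^{1/2}$ lies in $[1,\sqrt2]$.

Let $\mathcal P_k$ be the set of injections from a $k$-element subset of $[n]$ into $[n]$, viewed as sets of pairs. The unknown map $\pi^*\in\mathcal P_{k^*}$ satisfies $\theta_i=\theta_j^\#$ for $(i,j)\in\pi^*$. Its pairs are called *true* and all others *false*. The separation is
$$\bar\kappa_{\rm all}=\min_{(i,j)\notin\pi^*}\|\theta_i-\theta_j^\#\|/\sigma_0 .$$

Throughout, $1\le k\le K\le n$ and $0<\alpha\le1/20$. An estimator $\widehat\pi$ takes values in $\mathcal P_k$, may be randomized, and has support $\widehat S$. We call it *$\delta$-reliable* if
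$$\mathbf P(\widehat\pi\not\subset\pi^*)\le\alpha\quad\text{whenever}\quad k^*\ge K\ \text{ and }\ \sigma_0\bar\kappa_{\rm all}\ge\delta .$$
The minimax separation $\kappa^*(k,K)$ is the infimum of $\delta/\sigma_0$ over all $\delta$ for which a $\delta$-reliable estimator exists. The estimator may depend on $\delta$, $K$, $\alpha$ and the noise levels. The quantity $\kappa^*$ is nonincreasing in $K$. It is nondecreasing in $d$, since an estimator can append coordinates of pure noise.

We write
$$L=\log\frac n\alpha,\qquad \ell=\log\frac{kn}{\alpha K},\qquad D=d+\ell,\qquad\lambda=(dL)^{1/4}\vee L^{1/2},$$
so that $\log20\le\ell\le L$. The letters $c,C$ and the symbol $\asymp$ refer to positive absolute constants.

The LSL estimator of size $k$ is
$$\widehat\pi_k^{\rm LSL}\in\arg\min_{\pi\in\mathcal P_k}\sum_{(i,j)\in\pi}\log\|X_i-X_j^\#\|^2 .$$
By Theorem 1 of [4], if $\sigma>0$, $k\le k^*$ and
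$$\bar\kappa_{\rm all}\ge4\Big(\big(d\log(4n^2/\alpha)\big)^{1/4}\vee\big(8\log(4n^2/\alpha)\big)^{1/2}\Big),\tag{1}$$
then $\mathbf P(\widehat\pi^{\rm LSL}_k\subset\pi^*)\ge1-\alpha$. The right-hand side of (1) is of order $\lambda$.

We use three standard facts. First, $\mathbf P(\|\xi\|>\sqrt d+t)\le e^{-t^2/2}$. Second, a ball of radius $r$ contains at most $(1+2r/\delta)^d$ points of a $\delta$-separated set. Third,
$$\tfrac12\big(\phi(x-v)+\phi(x+v)\big)\ge e^{-\|v\|^2/2}\phi(x).\tag{2}$$

## 3 Quality of LSL with and without thinning

Define the *thinned LSL* estimator $\widetilde\pi_{k,K}$ by keeping $k$ pairs of $\widehat\pi_K^{\rm LSL}$, chosen uniformly at random. It uses the lower bound $K$ on the number of inliers, but not the noise levels.

**Theorem 1** *Let $k^*\ge K$. Assume that*
$$\bar\kappa_{\rm all}\ge8\Big(\sqrt d+\sqrt{2\log\tfrac{4kn}{\alpha K}}\Big),\tag{3}$$
*or that $\sigma>0$ and (1) holds. Then $\mathbf P(\widetilde\pi_{k,K}\subset\pi^*)\ge1-\alpha$.*

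Keeping the best-looking pairs instead of random ones can be much worse.

**Theorem 2** *Let $\sigma=\sigma^\#$, $K\le n/2$, and let $\kappa>0$ satisfy $\kappa^2\le2\log(n/160)-d\log2$. There is a configuration with $k^*=K$ and $\bar\kappa_{\rm all}=\kappa$ such that, for every $k\le K$,*
$$\mathbf P(\widehat\pi_k^{\rm LSL}\not\subset\pi^*)\ge3/4 .$$
*The same holds when the logarithm is replaced by any strictly increasing function, and in particular for LSS.*

Theorem 1 rests on a deterministic property of LSL.

**Lemma 1** *Let $K\le k^*$ and $0<t\le\sigma_0\bar\kappa_{\rm all}/4$, and suppose that $X_i\ne X_j^\#$ for all $i,j$. Call an observation stray if it is farther than $t/2$ from its feature. If $s$ of the $2n$ observations are stray, then $\widehat\pi_K^{\rm LSL}$ has at most $2s$ false pairs.*

**Proof.** Write $\widehat\pi=\widehat\pi_K^{\rm LSL}$, and call a pair *clean* if neither member is stray. Clean true pairs have length at most $t$, and clean false pairs have length at least $3t$. If $\widehat\pi$ has no clean false pair, it has at most $s$ false pairs. So assume that it has one.

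Let $(i,j)$ be a clean true pair outside $\widehat\pi$. At most two pairs of $\widehat\pi$ contain $X_i$ or $X_j^\#$, and they are false. Suppose that all of them are clean.

If there is none, replace any clean false pair by $(i,j)$. If there is one, replace it by $(i,j)$. If there are two, say $(i,j')$ and $(i',j)$ with lengths $a,b\ge3t$, replace them by $(i,j)$ and $(i',j')$. The product of the two new lengths is at most $t(a+b+t)<ab$. In every case the criterion decreases, which is impossible.

Hence each clean true pair outside $\widehat\pi$ has a member that $\widehat\pi$ matches to a stray observation. There are at most $s$ such pairs. Since at least $K-s$ true pairs are clean, $\widehat\pi$ contains at least $K-2s$ true pairs. □

**Proof of Theorem 1** Under (1), apply the result of [4] at size $K$. Under (3), apply Lemma 1 with $t=\sigma_0\bar\kappa_{\rm all}/4$. Each observation is stray with probability at most $\alpha K/(4kn)$. The expected number of false pairs left after thinning is therefore at most $(k/K)\,2\,\mathbf Es\le\alpha$. □

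**Proof of Theorem 2** Put the $s=n-K\ge n/2$ outlying features of the first set at $0$, and those of the second set at $\sqrt2\kappa e_1$. This is allowed, because $\bar\kappa_{\rm all}$ involves only distances between the two sets. Place the inliers far from these points and from one another.

Choose $r$ such that $p_0:=\mathbf P(\sqrt2\|\xi\|\le r)=1/(8K)$. With probability at least $7/8$, all true pairs are longer than $r$.

Let $Z$ count the pairs of outliers of length at most $r$. By (2), each pair of outliers is counted with probability $p\ge e^{-\kappa^2/2}p_0$. Conditionally on one of its members, this probability is at most $\mathbf P(\|\xi\|\le r)\le2^{d/2}p_0$. Thus $\operatorname{Var}Z\le s^2p+2s^3p\,2^{d/2}p_0$, and Chebyshev's inequality gives
$$\mathbf P(Z=0)\le e^{\kappa^2/2}\Big(\frac{8K}{s^2}+\frac{2^{1+d/2}}s\Big)\le\frac{20\cdot2^{d/2}e^{\kappa^2/2}}n\le\frac18 .$$
So, with probability at least $3/4$, some pair of outliers is shorter than every true pair. Substituting it for one pair strictly improves any sub-matching of $\pi^*$. □

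## 4 Minimax rate for $k\le k^*$

We now show that thinned LSL is rate-optimal when half of the points may be outliers, or when the dimension is not extremely small.

**Theorem 3** *Let $\sigma=\sigma^\#$. If $K\le n/2$ or $d\ge\log\log n$, then*
$$\kappa^*(k,K)\asymp\lambda\wedge\Big(d+\log\frac{kn}{\alpha K}\Big)^{1/2}.$$

The lower bound must hold even for the most convincing pairs in the sample. The first lemma achieves this with a likelihood ratio that is bounded for all values of the data.

**Lemma 2** *If $\sigma=\sigma^\#$ and $K\le n/2$, then $\kappa^*(k,K)^2\ge c\big(\ell+(d\wedge\log K)\big)$.*

**Proof.** Let $\widehat\pi$ be $\delta$-reliable, and put $q=d\wedge\lfloor\log K/\log161\rfloor$.

*Construction.* In $\mathbb R^q\subset\mathbb R^d$, take a maximal $4\delta$-separated subset $\mathcal B_0$ of the ball $B(0,320\delta)$, and let $\mathcal A_0=\mathcal B_0\cap B(0,160\delta)$. For $q=0$, both sets are $\{0\}$. Comparing volumes gives $|\mathcal B_0|\le161^q\le K$. It also shows that every ball of radius $r>4\delta$ inside $B(0,320\delta)$ contains at least $(r/(4\delta)-1)^q$ points of $\mathcal B_0$. In particular, $|\mathcal A_0|\ge39^q$.

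Form $\mathcal A\subset\mathcal B$ from distant translates of $\mathcal A_0\subset\mathcal B_0$, so that $N=|\mathcal A|\in[2K,3K]$. Let $\nu$ be uniform on $\mathcal B\pm\delta e_1$, and let $\nu^\#$ be uniform on $\mathcal A\pm2\delta e_1$. The set $\mathcal A$ and these two supports are at mutual distances at least $\delta$. Set $f=\nu*\phi$ and $f^\#=\nu^\#*\phi$.

Fix $a\in\mathcal A_0$ and $x\in\mathbb R^d$. The set $\{b\in\mathbb R^q:\|b-a\|\le160\delta,\ \langle b-a,x-a\rangle\ge0\}$ contains a ball of radius $80\delta$, and hence at least $19^q$ points of $\mathcal B_0$. Each of them satisfies $\phi(x-b)\ge e^{-C\delta^2}\phi(x-a)$. The same holds in every translate. By (2),
$$\max_{a\in\mathcal A}\phi(x-a)\le19^{-q}e^{C\delta^2}|\mathcal B|f(x),\qquad\sum_{a\in\mathcal A}\phi(y-a)\le e^{2\delta^2}Nf^\#(y).$$
Since $|\mathcal B|\le(161/39)^qN$ and $161/(39\cdot19)<1/e$, we obtain, for all $x,y$,
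$$\sum_{a\in\mathcal A}\psi_a(x,y)\le\Gamma:=N^2e^{C\delta^2-q},\qquad\text{where }\ \psi_a(x,y)=\frac{\phi(x-a)\phi(y-a)}{f(x)f^\#(y)} .\tag{4}$$

*Two priors.* For $J\in\{K,K+1\}$, define a law $\mathbf Q_J$ as follows. Draw $\pi^*$ uniformly from $\mathcal P_J$, and label its pairs by distinct features drawn uniformly from $\mathcal A$. Draw the remaining features of the two sets independently from $\nu$ and $\nu^\#$, respectively. Every resulting configuration has $k^*\ge K$ and $\sigma_0\bar\kappa_{\rm all}\ge\delta$.

The joint density of the labelled matching $M$ and the data is $w_J\Psi(M)\prod_if(X_i)\prod_jf^\#(X_j^\#)$, where
$$\Psi(M)=\prod_{(i,j,a)\in M}\psi_a(X_i,X_j^\#),\qquad w_J^{-1}=\binom nJ^2J!\,\frac{N!}{(N-J)!}.$$

*Deleting a pair.* Fix the data and the output $\widehat\pi$. For $e\in\widehat\pi$, let $\mathcal M_e$ consist of the labelled matchings of size $K$ that contain all pairs of $\widehat\pi$ except $e$, and do not contain $e$. Deleting $e$ and summing over its label, we get from (4)
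$$\sum_{|M|=K+1,\ M\supset\widehat\pi}\Psi(M)\le\Gamma\sum_{M\in\mathcal M_e}\Psi(M).$$
The $k$ families $\mathcal M_e$ are disjoint, and $\widehat\pi$ errs on each of them. Summing over $e$ and integrating gives
$$\alpha\ge\mathbf Q_K(\widehat\pi\not\subset\pi^*)\ge\frac{k\,w_K}{\Gamma w_{K+1}}\mathbf Q_{K+1}(\widehat\pi\subset\pi^*)\ge(1-\alpha)\frac{k(n-K)^2(N-K)}{(K+1)\Gamma}.$$
We have $(n-K)^2/(K+1)\ge n/4$ and $(N-K)/N^2\ge2/(9K)$. Hence
$$C\delta^2\ge q+\ell-\log19\ge q+\ell/5,$$
where the last step uses $\ell\ge\log40$. Since $q+1\ge(d\wedge\log K)/6$, the claim follows. □

Without outliers no pair can be deleted, so we permute pairs instead. Below, $\mathcal F$ denotes the information in the data and in the randomization of the estimator.

**Lemma 3** *Let $\pi^*$ be a random permutation whose law given $\mathcal F$ is proportional to $\exp\sum_a\langle U_a,X^\#_{\pi(a)}\rangle$, with $\mathcal F$-measurable vectors $U_a$. Put $Y_a=X^\#_{\pi^*(a)}$ and $c_{ab}=\langle U_a-U_b,Y_a-Y_b\rangle$. Then every estimator satisfies*
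$$\mathbf P(\widehat\pi\not\subset\pi^*)\ge\frac12\,\mathbf E\Big[\mathbf 1\{\widehat\pi\subset\pi^*\}\sum_{a\in\widehat S}\sum_{b\ne a}e^{-c_{ab}}\Big].\tag{5}$$
*Moreover, for a fixed permutation $\gamma$, the variable $g_\gamma=\sum_a\langle Y_a,U_{\gamma(a)}-U_a\rangle$ satisfies*
$$\mathbf P(g_\gamma\ge t\mid\mathcal F)\le e^{-t}.\tag{6}$$

**Proof.** Condition on $\mathcal F$. For $\pi\supset\widehat\pi$, $a\in\widehat S$ and $b\ne a$, the permutation $\pi'=\pi\circ(a\,b)$ does not contain $\widehat\pi$. Its probability is $e^{-c_{ab}}$ times that of $\pi$.

Each $\pi'$ arises from at most two triples $(\pi,a,b)$. Indeed, $a$ is one of at most two indices at which $\pi'$ contradicts $\widehat\pi$, and then $b=\pi'^{-1}(\widehat\pi(a))$. This proves (5).

Since $\pi\mapsto\pi\circ\gamma^{-1}$ is a bijection, $\mathbf E[e^{g_\gamma}\mid\mathcal F]=1$. Markov's inequality gives (6). □

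**Proof of Theorem 3** The upper bound is Theorem 1. For the lower bound we distinguish three cases.

*Case 1: $d\ge32L$.* Let $\pi^*$ be a uniform permutation. Let the $\theta_a$ be independent $\mathcal N(0,\tau\mathbf I_d)$, with $\tau=\varepsilon\sqrt{L/d}$ and $\varepsilon\le1$ a small constant. After integrating out the features, Lemma 3 applies with $U_a=\frac\tau{1+2\tau}X_a$.

Since $\mathbf P(\chi_d^2\le d/2)\le e^{-d/16}\le e^{-2L}$, the features are $\sqrt{\tau d}$-separated with probability at least $1-\alpha^2$. A $\sqrt{\tau d}$-reliable estimator would thus err with probability at most $2\alpha$.

The quantity $\langle X_a-X_b,Y_a-Y_b\rangle$ is a sum of $d$ independent products of centered Gaussians with variances at most $4$ and covariance $2\tau$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha^2$,
$$\max_{a\ne b}c_{ab}\le\tau\big(2\tau d+C\sqrt{dL}\big)\le L/4,$$
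provided $\varepsilon$ is small enough. Now (5) gives $2\alpha\ge\frac12\cdot0.85\cdot\frac n2e^{-L/4}$, so $e^{3L/4}<10$. This contradicts $e^L\ge40$. Therefore $\kappa^*\ge c(dL)^{1/4}=c\lambda$.

*Case 2: $d<32L$ and $K\le n/2$.* Here $\ell+\log K\ge L\ge D/33$, so Lemma 2 gives $\kappa^*\ge c\sqrt D$.

*Case 3: $\log\log n\le d<32L$ and $K>n/2$.* Replacing $K$ by $n$ does not increase $\kappa^*$ and changes $\ell$ by at most $\log2$. So let $K=n$. Then $L/D\le1+\log n\le e^{d+1}$. The lower bound of Theorem 4 below, whose proof does not use Theorem 3, gives $\kappa^*\ge c\sqrt D$. □

## 5 Recovery of $k$ pairs in the absence of outliers

In this section $K=n$, so $D=d+\log(k/\alpha)$. We put
$$A=L/D,\qquad\mu=\sqrt D\,A^{-1/(2d+2)} .$$

**Theorem 4** *Let $d\le32L$. For all noise levels, $\kappa^*(k,n)\ge c\mu$. Furthermore, $\kappa^*(k,n)\asymp\mu$ in each of the following cases:*

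*(a) $\sigma=0$;*

*(b) $d=1$ and $\sigma=\sigma^\#$.*

In case (b) the rate is $\log^{3/4}(k/\alpha)/\log^{1/4}(n/\alpha)$. In particular, the formula of Theorem 3 would be false without some restriction on $K$ or $d$.

The exponent has a simple explanation. To distinguish features at distance $\delta$, one needs a hole of radius $R\approx D/\delta$ in the observed cloud. Such a hole has probability about $\exp(-R^2(R/\delta)^d)$, so it appears somewhere when $R^2(R/\delta)^d\approx\log n$. The next two lemmas prove the two directions. We refer to the features as *sites*.

**Lemma 4** *There is an absolute constant $A_0\ge1$ such that, if $A\ge A_0$, no estimator is $\delta$-reliable for $\delta=\mu/24000$.*

**Proof.** Put $x=4A^{1/(d+1)}$, $R=\sqrt{xD}$ and $H=\lceil R/\delta\rceil$. Then
$$R\delta=\frac D{12000},\qquad\frac R\delta=12000x,\qquad R\ge2\sqrt d,\qquad R^2\Big(\frac R{8\delta}\Big)^d\ge Dx^{d+1}\ge2L.\tag{7}$$
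We fix $\delta$-separated sites $\theta_1,\dots,\theta_n$ and draw $\pi^*$ uniformly. Lemma 3 applies with $U_a=\theta_a$, and the vectors $\zeta_a=Y_a-\theta_a$ are independent and standard Gaussian. Steps 1–3 treat $d\ge2$, and Step 4 treats $d=1$.

*Step 1: the sites.* Let $N=\lfloor n/H\rfloor$. Choose $p_1,\dots,p_{N+1}$ on the unit sphere, each as far as possible from the set of its predecessors. Let $\eta$ be the last of these distances. The points are $\eta$-separated, and the first $N$ form an $\eta$-net.

Put $W=\delta/\eta$. For $j\le N$, the sites $(W+h\delta)p_j$, $0\le h<H$, form a *full column*. Put the remaining $n-NH$ sites in an incomplete column over $p_{N+1}$. Sites with the same $h$ lie on a sphere, called a *layer*. All sites are $\delta$-separated.

The packing bound gives $W\ge\delta N^{1/d}/4$, and $\log n\ge L-\ell\ge(A-1)d$. On the other hand, $H$, $R/\delta$ and $\sqrt L/\delta$ are all at most $CA$. Hence, for $A_0$ large enough,
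$$W\ge4R\vee2\sqrt L .$$
The layers then have radii in $[W,2W]$, and the full columns meet each layer in a $2\delta$-net. Measuring radii of caps by Euclidean distance, we claim that
$$\text{a cap of radius }r\in[4\delta,W]\text{ in a layer meets at least }\big(r/(8\delta)\big)^{d-1}\text{ full columns.}\tag{8}$$
Indeed, the caps of radius $2\delta$ around the corresponding sites cover the concentric cap of radius $r/2$. A cap of angular radius $\varphi\le\pi/2$ has area proportional to $\int_0^{\sin\varphi}s^{d-2}(1-s^2)^{-1/2}ds$. Its area divided by $\sin^{d-1}\varphi$ is therefore increasing in $\varphi$. For radii $r/2$ and $2\delta$ the ratio of the sines is at least $r/(8\delta)$, which proves (8).

*Step 2: a good event.* Call a full column *calm* if the sum of $\|\zeta_a\|^2$ over its sites is at most $HR^2$. Since $R\ge2\sqrt d$, this fails with probability at most $e^{-HR^2/8}$, independently for different columns. Let $\Omega$ be the event that

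- every $\zeta_a$ has radial component at most $W$ in absolute value, and
- the cap of radius $R$ around every site meets a calm column.

By (7) and (8), $\mathbf P(\Omega^c)\le3ne^{-2L}\le1/10$.

Let $\zeta_a'$ be the component of $\zeta_a$ orthogonal to $\theta_a$. For $a,b$ in a layer of radius $W'$, the radial component of $\theta_b-\theta_a$ at $\theta_a$ has length $\|\theta_b-\theta_a\|^2/(2W')$. Thus, on $\Omega$,
$$|\langle\zeta_a-\zeta_a',\theta_b-\theta_a\rangle|\le\tfrac12\|\theta_b-\theta_a\|^2 .\tag{9}$$

*Step 3: the data cannot point to a large displacement.* Call $a$ *wild* if $\|\zeta_a'\|>80R$. Wild sites may well exist. We show nevertheless that, almost surely,
$$\mathbf P(\Omega\cap\{a\text{ is wild}\}\mid\mathcal F)\le1/20\quad\text{for every }a.\tag{10}$$

Suppose that $\Omega$ holds and $a$ is wild, and let $v=\zeta_a'/\|\zeta_a'\|$. Follow the great circle from $\theta_a$ in direction $v$ to the point $p$ with $\|p-\theta_a\|=4R$. Since $W\ge4R$, we have $\langle p-\theta_a,v\rangle\ge3R$. The layer contains a site $b$ of a calm column within distance $2\delta+R\le2R$ of $p$. So
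$$\langle\theta_b-\theta_a,v\rangle\ge R,\qquad\|\theta_b-\theta_a\|\le6R .$$
That column contains a site $b'$ with $\|\zeta_{b'}\|\le R$, and $\|\theta_{b'}-\theta_a\|\le7R$.

Let $\gamma$ be the cycle that goes from $a$ to $b$, then along the column in steps of length $\delta$ to $b'$, and then back to $a$. With $\Delta_u=\theta_{\gamma(u)}-\theta_u$,
$$g_\gamma=\sum_u\langle\zeta_u,\Delta_u\rangle-\frac12\sum_u\|\Delta_u\|^2 .$$
In the first sum, the first step contributes at least $80R^2-18R^2$, by (9). The steps in the column contribute at least $-\delta HR\ge-2R^2$, by the Cauchy–Schwarz inequality. The last step contributes at least $-7R^2$. The subtracted term is at most $\frac12(36+1+49)R^2$. Hence $g_\gamma\ge10R^2$.

Given $a$, the cycle is determined by $b'$, for which there are at most $(15R/\delta)^d$ choices. By (6), the probability in (10) is at most $(180000x)^de^{-10xD}$. This is below $1/20$, since $x\ge4$ and $D\ge d$.

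*Step 4: dimension one.* Take $\theta_a=a\delta$ and $\zeta_a'=\zeta_a$, and regard all sites as one layer, so that (9) is trivial. Let $\Omega$ be the event that none of the first or last $2H$ sites is wild, and that any $H$ consecutive sites include one with $|\zeta_b|\le R$. By (7),
$$\mathbf P(\Omega^c)\le8He^{-3200R^2}+ne^{-HR^2/8}\le1/10 .$$
If $\Omega$ holds and $a$ is wild, there is a site $b$ on the side to which $\zeta_a$ points, with $R\le|\theta_b-\theta_a|\le4R$ and $|\zeta_b|\le R$. The transposition $\gamma=(a\,b)$ has $g_\gamma\ge(80-4-16)R^2$. So (10) follows as before.

*Step 5: conclusion.* Every site $a$ has at least $\lceil e^{d/2}\rceil$ other sites $b$ of its layer within distance $r=32\delta$. This is clear for $d=1$, and follows from (8) for $d\ge2$. If $\Omega$ holds and neither $a$ nor $b$ is wild, then (9) and (7) give
$$c_{ab}\le2r^2+160Rr\le5184R\delta\le D/2 .$$
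Suppose that $\widehat\pi$ is $\delta$-reliable. Since $\widehat S$ is $\mathcal F$-measurable, (5) and (10) imply
$$\alpha\ge\frac k2\lceil e^{d/2}\rceil e^{-D/2}\Big(\mathbf P(\{\widehat\pi\subset\pi^*\}\cap\Omega)-\frac1{10}\Big)\ge\frac38\,ke^{-\ell/2}.$$
Thus $e^{\ell/2}\le8/3$, which contradicts $e^\ell\ge20$. □

**Lemma 5** *There is an absolute constant $\varepsilon>0$ with the following property. In cases (a) and (b), if $x:=\varepsilon A^{1/(d+1)}\ge100$, there is a $\delta$-reliable estimator for $\delta=100\varepsilon^{-1/2}\mu$.*

**Proof.** Put $R=\sqrt{xD}$. Then
$$R\delta=100D,\qquad R/\delta=x/100\ge1,\qquad R^2\ge100d,\qquad Dx^{d+1}\le\varepsilon L .$$
For small $\varepsilon$, the last inequality implies $L\le2\log n$, $k/\alpha\le n^{2\varepsilon}$ and $n\ge e^{1/(2\varepsilon)}$. In particular, we may take $n$ as large as needed.

*Reduction.* We shall build a list with $T$ true pairs and $V$ false pairs, such that
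$$\mathbf ET\ge n^{3/4},\qquad\mathbf EV\le e^{-3D}\,\mathbf ET,\tag{11}$$
and such that changing one observation changes $T$ by at most $\log n$. The estimator returns $k$ distinct listed pairs chosen uniformly at random. If the list is too short, or the chosen pairs overlap, it returns any element of $\mathcal P_k$.

The bounded differences inequality [8] gives
$$\mathbf P(T<\mathbf ET/2)\le\exp\big(-\sqrt n/(4\log^2n)\big)\le\alpha/2 .$$
When $T\ge\mathbf ET/2\ge k$, the conditional probability of an error is at most $2kV/\mathbf ET$. The total error probability is then at most $\alpha/2+2ke^{-3D}\le\alpha$.

*The probability of a hole.* Let $h(u)=\mathbf P(\|u+\xi\|>R)$, and fix $z\in\mathbb R^d$. At most $(5R/\delta)^d$ sites lie within $2R$ of $z$, and each has $h(\theta_a-z)\ge\mathbf P(\mathcal N(0,1)>R)\ge e^{-R^2}$.

For $j\ge2$, at most $(4jR/\delta)^d$ sites lie at a distance in $(jR,(j+1)R]$ from $z$, and each has $-\log h(\theta_a-z)\le2e^{-j^2R^2/8}$. Since $R^2\ge100d$, these terms sum to at most $(R/\delta)^d$. Therefore
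$$\Pi(z):=\prod_ah(\theta_a-z)\ge\exp\big(-2R^2(5R/\delta)^d\big)\ge e^{-\varepsilon L}.\tag{12}$$

*Case (a).* The sites $\theta_a=X_a$ are observed. List $(a,j)$ if $X_j^\#$ is the only observation of the second set in $B(\theta_a,R)$, and it lies in $B(\theta_a,R/4)$.

The pair $(a,\pi^*(b))$ is listed with probability $\Pi(\theta_a)\,w(\theta_b-\theta_a)$, where
$$w(u)=\frac{\int_{\|y\|\le R/4}e^{\langle u,y\rangle}\phi(y)\,dy}{\int_{\|y\|>R}e^{\langle u,y\rangle}\phi(y)\,dy}.$$
The unit sphere is covered by $3^d$ caps of radius $1$. So the cone $\{y:\langle u,y\rangle\ge\|u\|\|y\|/2\}$ contains a fraction at least $3^{-d}$ of all directions. Restricting the denominator to this cone gives $w(u)\le3^de^{-R\|u\|/4}w(0)$. Hence
$$\sum_{b\ne a}w(\theta_b-\theta_a)\le w(0)\,3^d\sum_{j\ge1}(2j+3)^de^{-25jD}\le e^{-3D}w(0).$$
Also $w(0)\ge1/2$, so $\mathbf ET\ge ne^{-\varepsilon L}/2$ by (12). This proves (11). Moving one observation affects at most $2(3R/\delta)^d\le\log n$ sites.

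*Case (b).* Split the line into windows $(z-R,z+R]$, $z\in2R\mathbb Z$, and let $I=[R/4,R/2]$. List a pair if its members are the only two observations in a window, and both lie in $z+I$ or both lie in $z-I$. Moving one observation changes $T$ by at most $2$.

Fix a window and put $u_a=\theta_a-z$. It lists $(a,\pi^*(b))$ with probability $\Pi(z)^2G(u_a,u_b)$, where
$$G(u,v)=w(u)w(v)+w(-u)w(-v),\qquad w(u)=\frac{\int_Ie^{uy}\phi(y)\,dy}{2\int_R^\infty\cosh(uy)\phi(y)\,dy}.$$
Let $0\le u\le v$. For $y\ge R$ we have $\cosh(vy)\ge\frac12e^{R(v-u)}\cosh(uy)$. Together with $I=[R/4,R/2]$, this yields
$$w(-u)\le e^{-Ru/2}w(u),\qquad w(v)\le2e^{-R(v-u)/2}w(u).$$
Consequently,
$$G(u,v)\le4e^{-R(v-u)/2}w(u)^2,\qquad G(-u,v)\le4e^{-Rv/2}w(u)^2 .$$
Now $w(u)^2\le G(u,u)$, and $G(u,v)=G(v,u)=G(-u,-v)$. So, for all real $u,v$,
$$G(u,v)\le4e^{-R|u-v|/4}\big(G(u,u)+G(v,v)\big).$$
Since the sites are $\delta$-separated,
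$$\sum_{a\ne b}G(u_a,u_b)\le32e^{-25D}\sum_aG(u_a,u_a).$$
Multiplying by $\Pi(z)^2$ and summing over the windows gives the second part of (11).

If a window contains $\theta_a$, then $\mathbf P(X_a\in z+I)\ge e^{-2R^2}$. By (12), that window lists a true pair with probability at least $e^{-4R^2-2\varepsilon L}\ge e^{-6\varepsilon L}$. A window contains at most $3R/\delta\le L$ sites. Hence $\mathbf ET\ge ne^{-6\varepsilon L}/L\ge n^{3/4}$. □

**Proof of Theorem 4** For the upper bounds, use Lemma 5 when $\varepsilon A^{1/(d+1)}\ge100$. Otherwise $\mu\ge c\sqrt D$, and condition (3) of Theorem 1 gives the claim.

For the lower bound, use Lemma 4 when $A\ge A_0$. Suppose that $A<A_0$. Since $D\le33L$, we have $\mu\le C\sqrt L$, and it suffices to prove $\kappa^*\ge c\sqrt L$.

If $\ell<L/(4A_0)$, then $d'=\lceil L/(4A_0)\rceil$ satisfies $d'\le d$ and $A_0\le L/(d'+\ell)\le4A_0$. Apply Lemma 4 in dimension $d'$ and use monotonicity in the dimension.

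If $\ell\ge L/(4A_0)$, take $\theta_a=a\delta e_1$ and a uniform $\pi^*$. With probability at least $0.99$, the first coordinates of all $Y_a-\theta_a$ are at most $2\sqrt L$ in absolute value. Then $c_{ab}\le\delta^2+4\delta\sqrt L$ for adjacent sites. By (5), a $\delta$-reliable estimator can exist only if $\delta^2+4\delta\sqrt L\ge\ell-1\ge\ell/2$. This forces $\delta\ge c\sqrt L$. □

## 6 Conclusion

For equal noise levels and $K\le n/2$, Theorems 2 and 3 show that the threshold of [4] has the right order for LSL at every size $k$. For the estimation problem itself, that threshold can be lowered in order exactly when $d+\log\frac{kn}{\alpha K}=o(\log\frac n\alpha)$, and random thinning of LSL achieves the full improvement.

One range remains open for equal noise levels: $K>n/2$ with $d<\log\log n$, apart from the case $K=n$, $d=1$ settled above. In particular, we do not know whether the minimax separation for a single pair tends to zero in the plane when both sets are equally noisy and there are no outliers.
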